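# Inapproximability of stochastic linear quadratic optimal control problems with one non-negative control

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study linear quadratic control on the unit time interval, with constant coefficients, additive scalar Brownian noise and a single non-negative control. The state dimension $n$ is part of the input, and the size of the coefficients may grow with it. We prove that it is PSPACE-hard to approximate the optimal cost within a factor $2^{n^c}$, for some absolute constant $c>0$. With data written in unary, it is PSPACE-hard to approximate it within any fixed power of $n$. The same holds for a saturating control, and for the cost of the logarithmic barrier solution with any parameter in $(0,1]$. Unless PSPACE = MA, digital controllers of polynomial size cannot come within the factor $2^{n^c}$ on all instances.

**Key-words:** Stochastic control, linear quadratic problems, control constraints, logarithmic barrier, computational complexity, hardness of approximation.

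## 1 Introduction

Linear quadratic (LQ) models are central to stochastic control because they can be solved in high dimension. One of the simplest has constant coefficients, a state $y(t)\in\mathbb R^n$, a scalar control $u$ and a scalar Brownian motion $W$:

$$
\begin{array}{l}
\text{Minimize }\ \tfrac12\,\mathbb E\left(\int_0^1u(t)^2\,\mathrm dt+|Hy(1)|^2\right)\\[1mm]
\text{s.t. }\ \mathrm dy(t)=[Ay(t)+b\,u(t)]\,\mathrm dt+\sigma\,\mathrm dW(t),\qquad y(0)=x_0 .
\end{array}
$$

Without constraints, this problem reduces to a Riccati equation [21]. With the constraint $u\ge0$ but without noise, time discretization turns it into a convex quadratic program, and interior point methods apply even in function space [20].

Much less is known when the noise and the constraint are both present. Hu and Zhou [9] solve cone constrained problems with a scalar state, and vector states are still listed as a challenge in [10]. For discrete time models, Wang and Boyd [19] compute lower bounds by semidefinite programming and find them close to achievable costs in examples. Bonnans and Silva [2] add to the cost a logarithmic barrier with weight $\varepsilon$. For $m$ controls and horizon $T$, they prove that the resulting control is suboptimal by at most $\varepsilon mT$, whatever the state dimension. In finite dimension, an estimate of this form is one half of the proof that the barrier method runs in polynomial time. This raises the question whether the constrained stochastic problem can be solved in polynomial time, by this method or by any other.

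The complexity results that we know do not decide this question. Sequential decision problems under uncertainty can be PSPACE-hard [14], even to approximate [4], but those results concern discrete decisions. In stochastic linear programming, two-stage problems are #P-hard at very high accuracy [6, 7], although sampling solves them to moderate accuracy [17]. Dyer and Stougie [6] prove PSPACE-hardness for multistage problems in which the probabilities depend on the decisions, and they conjecture it when they do not.

On the algorithmic side, the bounds of [22] for convex multistage problems are exponential in either the horizon or the inverse accuracy. Multilevel Picard methods have polynomial cost for semilinear heat equations under Lipschitz conditions that are uniform in the dimension [11], and they fail on a particular control problem [12]. The latter is a statement about one algorithm.

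We show that the answer is negative unless P = PSPACE, already for the problem displayed above with the constraint $u\ge 0$. Given a quantified Boolean formula and an integer $\rho\geq 2$, we construct an instance whose optimal cost is at most $1$ if the formula is true, and at least $(\rho^2-1)/2$ if it is false. The construction takes time polynomial in the length of the formula and in $\log\rho$. The plant is a bank of harmonic oscillators that depends only on $n$, so the formula enters only through $H$.

This gives the hardness results stated in the abstract. The estimate of [2] carries them to the central path. These are worst case results in which $n$, $\|A\|$ and $\|H\|$ grow. We claim nothing for fixed dimension or for bounded condition number.

The proof has three steps.

1. We write the interactive proof for PSPACE [13, 16, 18] as a game on a graph. This is essentially Shamir's observation that the verifier needs only logarithmic memory if it can reread its random bits [16].
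2. We make the game convex. Describing strategies by flows is classical [5]. The difficulty is that the edges of the graph are opened by random signs, whereas our noise is Gaussian and additive, and convex constraints cannot express a sign. We force the controller to report the signs by giving many copies of the game one common budget.
3. We send all the decisions through one input of a time-invariant plant.

Section 2 states the initial and penalized problems and gives a polynomial space algorithm for unary data. Section 3 contains the reduction, and Section 4 its consequences.

## 2 Problem Statement and Preliminary Results

We write $|\cdot|$ for the Euclidean norm, $x^+:=\max\{x,0\}$ and $x^-:=(-x)^+$. Let $W$ be a scalar Brownian motion with augmented natural filtration $(\mathcal F_t)$. Let $\mathcal U^+$ be the set of progressively measurable processes $u\ge0$ such that $\|u\|_2^2:=\mathbb E\int_0^1u(t)^2\,\mathrm dt<\infty$.

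For complexity classes we refer to [1]. Deciding the truth of a closed quantified Boolean formula $\Phi$, whose quantifier-free part is in 3-CNF, is PSPACE-complete. We denote the length of $\Phi$ by $|\Phi|$. Data are *unary* if their numerators and denominators are written in unary, and are written in binary otherwise. To approximate $V\geq 0$ *within a factor* $f$ is to compute a number in $[V,fV]$.

We use two concentration inequalities. If $F$ is a 1-Lipschitz function of a standard Gaussian vector and $t\ge0$, then

$$
\mathbb P(F-\mathbb EF\ge t)\le e^{-t^2/2},\qquad \mathbb E\big[((F-\mathbb EF-t)^+)^2\big]\le2e^{-t^2/2}. \tag{1}
$$

The first bound is [3, Theorem 5.6], and the second follows by integration. If $w_1,\dots,w_N\in[0,1]$ are adapted to a filtration, and each has conditional mean at most $1/2$ given the past, then by [8]

$$
\mathbb P\Big(\frac1N\sum_jw_j\ge\frac34\Big)\le e^{-N/8}. \tag{2}
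$$

### 2.1 The initial problem

An instance consists of matrices $A,H$ and vectors $b,\sigma,x_0\in\mathbb R^n$. We assume:

**(H)** The data are rational and $A$ is skew-symmetric.

Let $y_u$ be the state associated with $u$ by the equation in the introduction. Then

$$
Hy_u(1)=He^Ax_0+\int_0^1\beta(t)u(t)\,\mathrm dt+\int_0^1\gamma(t)\,\mathrm dW(t), \tag{3}
$$

where $\beta(t):=He^{(1-t)A}b$ and $\gamma(t):=He^{(1-t)A}\sigma$. Define the realized cost and the cost by

$$
X(u):=\int_0^1u(t)^2\,\mathrm dt+|Hy_u(1)|^2,\qquad J_0(u):=\tfrac12\,\mathbb EX(u).
$$

The problem is

$$
\text{Min } J_0(u)\quad\text{subject to } u\in\mathcal U^+. \qquad (\mathcal{CP})_0
$$

We denote its value by $V$. By strong convexity it has a unique solution $u_0$. The minimum principle [2, Section 2.1] gives

$$
u_0(t)=\big(-\beta(t)\cdot\mathbb E[Hy_{u_0}(1)\mid\mathcal F_t]\big)^+. \tag{4}
$$

**Proposition 1.** *Given an instance satisfying* **(H)** *and a rational $\delta>0$, both in unary, one can compute $V$ with error at most $\delta$ in polynomial space.*

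*Proof.* Since $e^{tA}$ is orthogonal, there is $P\ge1$, polynomial in the input length, that bounds $|He^Ax_0|$ and the sup norms of $\beta,\gamma,\beta',\gamma'$. Then $V\le J_0(0)\le P^2$, and (4) gives $\mathbb Eu_0(t)^2\le2P^4$.

Let $h=1/K$. Replace the Brownian increment on $[jh,(j+1)h]$ by a rational valued function $\Delta_j$ of it, constant on each of $K^{O(1)}$ equiprobable intervals, with $L^2$ error at most $h^2$. Let $\zeta,\beta_j,\gamma_j$ be rational vectors within $h$ of $He^Ax_0,\beta(jh),\gamma(jh)$. Set

$$
\hat J(v):=\tfrac12\,\mathbb E\Big(h\sum_jv_j^2+\Big|\zeta+\sum_j(h\beta_jv_j+\gamma_j\Delta_j)\Big|^2\Big).
$$

Let $\hat V$ be its minimum when each $v_j\ge0$ is a function of $\Delta_0,\dots,\Delta_{j-1}$. For an adapted step control $v$ with $\|v\|_2=O(P)$, the terminal vectors in $J_0$ and $\hat J$ have $L^2$ norm $O(P^2)$ and differ by $O(P^2h)$ in $L^2$. Hence $|J_0(v)-\hat J(v)|=O(P^4h)$. This applies to the minimizer of $\hat J$, so $V\le\hat V+O(P^4h)$.

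Conversely, let $v_0=0$ and let $v_j$ be the mean of $u_0$ on $[(j-1)h,jh]$. Passing from $u_0$ to $v$ does not increase the norm, and it changes (3) by $O(P^3h)$ in $L^2$. By independence, the conditional expectation of $v$ given all the $\Delta_j$ is admissible for $\hat V$. Jensen's inequality gives $\hat V\le V+O(P^5h)$. We may therefore take $K$ polynomial in $P/\delta$.

Each scenario has probability at least $K^{-O(K)}$, so the minimizer of $\hat J$ is bounded by $PK^{O(K)}$. Rounding it down to multiples of $h$ changes $\hat J$ by $O(P^3h)$. It remains to evaluate $2K$ nested minima and averages, over choices described by polynomially many bits. Depth-first recursion does this in polynomial space. $\square$

### 2.2 The penalized problem

For $\varepsilon>0$ consider

$$
\text{Min } J_0(u)-\varepsilon\,\mathbb E\int_0^1\log u(t)\,\mathrm dt\quad\text{subject to } u\in\mathcal U^+. \qquad (\mathcal{CP})_\varepsilon
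$$

It has a unique solution $u_\varepsilon$, and $\varepsilon\mapsto u_\varepsilon$ is the central path. Since $m=T=1$, the estimate of [2, Theorem 3] reads

$$
V\le J_0(u_\varepsilon)\le V+\varepsilon. \tag{5}
$$

## 3 Main Result

### 3.1 A game on a graph

A *path game* consists of an integer $L\ge1$ and a finite acyclic directed graph with two distinguished vertices, the source and the sink. No edge leaves the sink. Each vertex $q$ has a level $\ell(q)\in\{0,\dots,L\}$, and levels do not decrease along edges. An edge leaving $q$ is either free or carries a label $(i,s)$, with $1\le i\le\ell(q)$ and $s\in\{+,-\}$. Given signs $\omega_1,\dots,\omega_L$, an edge is *closed* if its label is $(i,-\omega_i)$ for some $i$. Otherwise it is *open*.

The game is played on any filtration $\mathcal G_0\subset\dots\subset\mathcal G_L$ such that each $\omega_i$ is uniform, $\mathcal G_i$-measurable and independent of $\mathcal G_{i-1}$. A *strategy* gives each edge $e$ leaving a vertex $q$ a $\mathcal G_{\ell(q)}$-measurable weight $\chi_e\ge0$. The weights of the edges leaving $q$ sum to at most $1$.

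A walk starts at the source. Using independent randomness, it leaves $q$ along $e$ with probability $\chi_e$, and it stops with the remaining probability. It *wins* if it reaches the sink using only open edges. Let $w(\chi)$ be the conditional probability of winning given $\mathcal G_L$.

The next lemma is a form of Shamir's theorem [16], with the degree reduction of Shen [18]. We include the proof because we need this exact statement.

**Lemma 2.** *From $\Phi$ one can compute in polynomial time a path game with the following properties.*

*(i) If $\Phi$ is true, there is a strategy with $w(\chi)=1$ in which the weights at each vertex $q$ are $\{0,1\}$-valued functions of $\omega_1,\dots,\omega_{\ell(q)}$.*

*(ii) If $\Phi$ is false, then $\mathbb E[w(\chi)\mid\mathcal G_0]\le1/2$ for every such filtration and every strategy.*

*Proof.* For each variable $Y$, replace its occurrences by distinct new variables $Y',Y'',\dots$, quantified existentially and innermost. Add the clauses of the cycle $Y\Rightarrow Y'\Rightarrow Y''\Rightarrow\dots\Rightarrow Y$. This preserves the truth value, and each variable now occurs at most three times. Call the variables $Y_1,\dots,Y_\nu$, in the order of their quantifiers.

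Set $K:=\nu(\nu+1)$. Choose an integer $\lambda$ with $6K\le2^\lambda<12K$ and a prime $p\in(2^\lambda,2^{\lambda+1})$. Read a literal as $Y_i$ or $1-Y_i$, and define over $\mathbb F_p$

$$
f_K:=\prod_{\text{clauses }C}\Big(1-\prod_{l\in C}(1-l)\Big).
$$

For a polynomial $f$ and an index $i$, let $f^0,f^1$ be obtained by setting $Y_i=0,1$. Consider the operators

$$
\mathsf L_if=(1-Y_i)f^0+Y_if^1,\qquad \forall_if=f^0f^1,\qquad \exists_if=f^0+f^1-f^0f^1 .
$$

Start from $f_K$. For $i=\nu,\dots,1$, apply $\mathsf L_1,\dots,\mathsf L_\nu$ and then the operator given by the quantifier of $Y_i$. This produces $f_{K-1},\dots,f_0$. Each $f_j$ has degree at most $3$ in each variable. The operators $\mathsf L_i$ preserve values on $\{0,1\}^\nu$, so $f_0$ is the constant $1$ if $\Phi$ is true and $0$ otherwise. For each $j$ there are an index $i(j)$ and an explicit polynomial $\Gamma_j$ such that

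$$
f_{j-1}=\Gamma_j\big(f_j^0,f_j^1,Y_{i(j)}\big),
$$

where the substitutions are made in $Y_{i(j)}$.

Let $L:=K\lambda$, and read the $j$th block of $\lambda$ signs as a number $\alpha_j\in\{0,\dots,2^\lambda-1\}\subset\mathbb F_p$. The following program starts with the point $x=0\in\mathbb F_p^\nu$ and the claim $\vartheta=1$. In round $j=1,\dots,K$:

- the player chooses a univariate polynomial $g_j$ of degree at most $3$;
- the program checks that $\Gamma_j(g_j(0),g_j(1),x_{i(j)})=\vartheta$;
- the $j$th block is revealed, and the program sets $x_{i(j)}:=\alpha_j$ and $\vartheta:=g_j(\alpha_j)$.

At the end it checks that $f_K(x)=\vartheta$.

The point $x$ need not be stored. Each coordinate is $0$ or one of the revealed $\alpha_j$, with an index determined by the current round, and it can be reread sign by sign. The value $f_K(x)$ is computed one clause at a time. Thus the program stores only a bounded number of counters and elements of $\mathbb F_p$, and it has polynomially many configurations.

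Take these configurations, including a step counter, as vertices. The level of a vertex is the number of signs revealed so far. The choice of $g_j$ gives $p^4$ free edges, the reading of $\omega_i$ gives two edges labelled $(i,\pm)$, and any other step gives one free edge. A failed check has no outgoing edge. A successful final check leads to the sink.

Let $g_j^*$ be the restriction of $f_j$ to the variable $Y_{i(j)}$, the other variables being fixed at their values at the start of round $j$. If $\Phi$ is true, the choices $g_j=g_j^*$ pass all the checks. This proves (i).

Suppose that $\Phi$ is false and the walk wins. The claim is wrong at the start and right at the end. Hence some round $j$ begins with $\vartheta\ne f_{j-1}(x)$ and ends with $\vartheta=f_j(x)$. In that round $g_j\ne g_j^*$ and $g_j(\alpha_j)=g_j^*(\alpha_j)$. Both polynomials are determined by $\mathcal G_{(j-1)\lambda}$ and the randomness of the walk, and $\alpha_j$ is independent of these. The event therefore has conditional probability at most $3\cdot2^{-\lambda}$. Summing over $j$ gives (ii). $\square$

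### 3.2 Linear equations with a Gaussian right-hand side

A *staged system* consists of rational matrices $B,G$, a rational vector $d$, and a level in $\{0,\dots,I\}$ for each column of $B$, where $I$ is the number of columns of $G$. Let $\mathcal G_0\subset\dots\subset\mathcal G_I$ be any filtration, and let each $\xi_i$ be standard Gaussian, $\mathcal G_i$-measurable and independent of $\mathcal G_{i-1}$. A random vector $v$ is *adapted* if its coordinates of level $i$ are $\mathcal G_i$-measurable. Its residual is

$$
r(v):=Bv-G\xi-d .
$$

**Lemma 3.** *From $\Phi$ and an integer $k\ge1$ one can compute a staged system and an integer $N$ with the following properties. The running time, $N$, and all numerators and denominators are polynomial in $|\Phi|+k$.*

*(i) If $\Phi$ is true, there is $v$ with coordinates in $[0,N]$, those of level $i$ being Borel functions of $\xi_1,\dots,\xi_i$, such that $\mathbb E|r(v)|^2\le2^{-k}$.*

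*(ii) If $\Phi$ is false, then $\mathbb P(|r(v)|\le1)\le2^{-k}$ for every such filtration and every adapted $v\ge0$.*

*Proof.* Take the game of Lemma 2. Let the integer $S\ge2$ bound $L$ and the numbers of vertices and edges. Set

$$
\tau:=\frac1{25S^2},\qquad N:=k\,\tau^{-5},\qquad \mu:=\mathbb E|\xi_1|=\sqrt{2/\pi}.
$$

Compute an integer multiple $\theta$ of $\tau^2/2$ such that

$$
L(\mu-\tau+2\tau^2)\le\theta\le L(\mu-\tau+3\tau^2). \tag{6}
$$

*The system.* We use $N$ copies of the game, played one after another, so $I=NL$. Copy $j$ uses the $j$th block of $L$ Gaussian variables, and its levels are shifted by $(j-1)L$. We omit the index of the copy when possible, and we set $\omega_i:=\operatorname{sign}\xi_i$.

Each copy has an unknown $\varphi_e$ for every edge and an unknown $z_e$ for every labelled edge. Both have the level of the tail of $e$. It also has unknowns $\pi_i^+,\pi_i^-,a_i,a_i'$ of level $i$, for $i=1,\dots,L$. Its equations are

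$$
\sum_{e\text{ leaving }q}\varphi_e-\sum_{e\text{ entering }q}\varphi_e=\mathbf 1_{\{q=\text{source}\}}\qquad\text{for } q\ne\text{sink}, \tag{7}
$$

$$
\varphi_e+z_e=\pi_i^s\qquad\text{for } e\text{ with label }(i,s), \tag{8}
$$

$$
\pi_i^++\pi_i^-=1,\qquad a_i-a_i'+\tau(\pi_i^+-\pi_i^-)=\xi_i . \tag{9}
$$

One more unknown $z$, of level $I$, appears in the common budget equation

$$
\frac1N\sum_{\text{copies}}\ \sum_{i=1}^L(a_i+a_i')+z=\theta . \tag{10}
$$

Define $r(v)$ as $\tau^{-2}$ times the vector of differences between the two sides of (7)–(10). The size bounds are clear.

*Proof of (i).* In each copy let $\varphi$ be the indicator of the path followed by the winning strategy. Since levels do not decrease along edges, $\varphi_e$ depends only on the signs available at its level. Set $\pi_i^s:=\mathbf 1_{\{\omega_i=s\}}$ and define $z_e$ by (8). Only open edges are used, so $z_e\ge0$. Set

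$$
a_i:=\min\{(\xi_i-\tau\omega_i)^+,N\},\qquad a_i':=\min\{(\xi_i-\tau\omega_i)^-,N\}.
$$

Let $z$ be the positive part of the value required by (10). All these unknowns lie in $[0,N]$.

The function $g(x):=\big||x|-\tau\big|=|x|-\tau+2(\tau-|x|)^+$ is 1-Lipschitz, and $a_i+a_i'=\min\{g(\xi_i),N\}$. The Gaussian density is below $1/2$, so

$$
\mathbb Eg(\xi_1)\le\mu-\tau+\tau^2\le1 .
$$

Only two kinds of equations can fail. The second equation in (9) has error $(g(\xi_i)-N)^+$. By (6), equation (10) has error at most

$$
\sqrt{L/N}\,\big(F-\mathbb EF-\tau^2\sqrt{NL}\big)^+,\qquad F:=(NL)^{-1/2}\sum_{i=1}^{I}g(\xi_i).
$$

The function $F$ is 1-Lipschitz and $L\le N$. From (1), with $\tau\le1/100$ and $N\tau^4=k/\tau$, we get

$$
\mathbb E|r(v)|^2\le2\tau^{-4}\Big(NL\,e^{-(N-1)^2/2}+e^{-N\tau^4/2}\Big)\le2^{-k}.
$$

*Proof of (ii).* Let $v\ge0$ be adapted. We first turn the flow of each copy into a strategy. Let $\mathrm{out}(q)$ be the flow leaving $q$. Let $\mathrm{in}(q)$ be the flow entering $q$, plus $1$ at the source. For an edge $e$ leaving $q$, set

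$$
\chi_e:=\frac{\varphi_e}{\max\{\mathrm{in}(q),\mathrm{out}(q)\}},\qquad\text{with } 0/0:=0 .
$$

The edges entering $q$ have level at most $\ell(q)$, so this is a strategy.

Condition on $\mathcal G_I$. By induction along the graph, the walk visits $q$ with probability at most $\mathrm{in}(q)$, and it uses $e$ with probability at most $\varphi_e$. It therefore stops at $q\ne\text{sink}$ with probability at most $(\mathrm{in}(q)-\mathrm{out}(q))^+$. The winning probability $w_j$ in copy $j$ satisfies

$$
1-w_j\le\sum_{q\ne\text{sink}}(\mathrm{in}(q)-\mathrm{out}(q))^++\sum_{e\text{ closed}}\varphi_e . \tag{11}
$$

Moreover, $w_j$ is $\mathcal G_{jL}$-measurable, and $\mathbb E[w_j\mid\mathcal G_{(j-1)L}]\le1/2$ by Lemma 2. By (1) and (2), outside an event of probability at most $e^{-N/8}+e^{-N\tau^4/2}\le2^{-k}$, we have

$$
\frac1N\sum_{j=1}^Nw_j<\frac34,\qquad\frac1N\sum_{i=1}^{I}|\xi_i|\ge L(\mu-\tau^2). \tag{12}
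$$

It suffices to show that (12) excludes $|r(v)|\le1$. Suppose that both hold, so that every equation is satisfied up to an error $\tau^2$. Write $\bar\pi_i:=\pi_i^{-\omega_i}$ for the weight placed on the wrong sign. The first equation in (9) gives

$$
\omega_i(\pi_i^+-\pi_i^-)\le1+\tau^2-2\bar\pi_i .
$$

Multiplying the second one by $\omega_i$, we obtain

$$
a_i+a_i'\ \ge\ \omega_i(a_i-a_i')\ \ge\ |\xi_i|-\tau-2\tau^2+2\tau\bar\pi_i .
$$

Insert this in (10), and use $z\geq 0$, (6) and (12). With $\bar\pi:=N^{-1}\sum_{\text{copies}}\sum_i\bar\pi_i$, we find

$$
L(\mu-\tau-3\tau^2)+2\tau\bar\pi\ \le\ \theta+\tau^2\ \le\ L(\mu-\tau+4\tau^2).
$$

Hence $\bar\pi\le\frac72L\tau$. By (8), a closed edge with index $i$ carries a flow of at most $\bar\pi_i+\tau^2$. Averaging (11) over the copies and using (7) gives

$$
1-\frac1N\sum_jw_j\ \le\ 2S\tau^2+S\bar\pi\ \le\ 4S^2\tau\ <\ \frac14 .
$$

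This contradicts (12). $\square$

### 3.3 Reduction to one input

For an integer $D\ge1$, the *oscillator plant* of order $D$ has one constant coordinate equal to $1$, together with the coordinates

$$
\mathrm dZ_l=(\mathrm il\,Z_l+u)\,\mathrm dt,\qquad \mathrm dZ_l'=\mathrm il\,Z_l'\,\mathrm dt+\mathrm dW,\qquad Z_l(0)=Z_l'(0)=0, \tag{13}
$$

for $l=0,\dots,D$, where $\mathrm i^2=-1$. The coordinates $Z_0,Z_0'$ are real, and we split the others into real and imaginary parts. Thus $n=4D+3$, the matrix $A$ is skew-symmetric with integer entries, and $b,\sigma,x_0\in\{0,1\}^n$. Since $Z_0'=W$, adapted controls are exactly those based on full observation of the state.

We have

$$
Z_l(1)=\int_0^1e^{\mathrm il(1-t)}u(t)\,\mathrm dt,\qquad Z'_l(1)=\int_0^1e^{\mathrm il(1-t)}\,\mathrm dW(t).
$$

Hence the three terms of (3) can be prescribed independently. The vector $He^Ax_0$ is the column of $H$ for the constant coordinate. The kernels $\beta$ and $\gamma$ are arbitrary trigonometric polynomials of degree at most $D$ in $1-t$, and their coefficients are the other columns of $H$.

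We can now prove our main result.

**Theorem 4.** *From a quantified Boolean formula $\Phi$ and an integer $\rho\ge2$ one can compute, in time polynomial in $|\Phi|+\log\rho$, an oscillator plant and a rational matrix $H$ with the following properties. The numerators and denominators of $H$ are at most $\rho$ times a polynomial in $|\Phi|+\log\rho$.*

*(i) If $\Phi$ is true, some $u\in\mathcal U^+$ with values in $[0,1]$ satisfies $\mathbb E|Hy_u(1)|^2\le1$. In particular $V\le1$.*

*(ii) If $\Phi$ is false, every $u\in\mathcal U^+$ satisfies $\mathbb P(X(u)\ge\rho^2)\ge1-\rho^{-2}$. In particular $V\ge(\rho^2-1)/2$.*

*Proof.* Apply Lemma 3 with the least $k$ such that $2^k\ge16\rho^2$. List the unknowns of level $0$, then $\xi_1$, then the unknowns of level $1$, then $\xi_2$, and so on. Let $Q$ be the length of this list. Divide $[0,1]$ into equal slots $T_1,\dots,T_Q$, with centres $t_j$, and assign them to the items in this order. A *control slot* $j$ corresponds to a column $B_j$ of $B$, and a *noise slot* $j$ to a column $G_j$ of $G$. Let $\Lambda\ge N$ be a polynomially bounded integer that bounds the norms of all these columns.

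*Ideal kernels.* For $D\ge4Q^2$, set

$$
\psi_j(t):=\cos^D(t-t_j),\qquad\kappa_1:=\int_{T_j}\psi_j\,\mathrm dt,\qquad\kappa_2:=\Big(\int_{T_j}\psi_j^2\,\mathrm dt\Big)^{1/2}.
$$

The numbers $\kappa_1,\kappa_2$ do not depend on $j$. On $[-1,1]$ we have $1-t^2/2\le\cos t\le e^{-t^2/2}$. Hence $\psi_j$ is positive on $[0,1]$, and $\psi_j\ge1/2$ when $|t-t_j|\le D^{-1/2}$. It follows that

$$
\kappa_1,\kappa_2\ge D^{-1/2},\qquad \psi_j\le e^{-D/(8Q^2)}\ \text{ on }[0,1]\setminus T_j. \tag{14}
$$

Define

$$
\beta^\circ:=\frac{2\rho N}{\kappa_1}\sum_{\text{control slots}}\mathbf 1_{T_j}\psi_jB_j,\qquad
\gamma^\circ:=-\frac{2\rho}{\kappa_2}\sum_{\text{noise slots}}\mathbf 1_{T_j}\psi_jG_j. \tag{15}
$$

If $T_j$ is the slot of $\xi_i$, set $\xi_i:=\kappa_2^{-1}\int_{T_j}\psi_j\,\mathrm dW$. For $i<I$ let $\mathcal G_i:=\mathcal F_t$, where $t$ is the start of the slot of $\xi_{i+1}$, and let $\mathcal G_I:=\mathcal F_1$. Then $\xi_i$ is standard Gaussian, $\mathcal G_i$-measurable and independent of $\mathcal G_{i-1}$.

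For $u\in\mathcal U^+$ and a control slot $j$, set

$$
v_j(u):=\frac N{\kappa_1}\int_{T_j}\psi_j(t)u(t)\,\mathrm dt .
$$

The vector $v(u)$ is non-negative and adapted, and

$$
-2\rho d+\int_0^1\beta^\circ u\,\mathrm dt+\int_0^1\gamma^\circ\,\mathrm dW=2\rho\,r(v(u)). \tag{16}
$$

*The matrix $H$.* Remove the indicators in (15). By (14), each kernel changes in sup norm by at most

$$
2\rho\,Q\Lambda^2\sqrt D\,e^{-D/(8Q^2)}.
$$

Fix $D=O(Q^2\log(\rho Q\Lambda))$ so that this is at most $1/8$.

By the binomial formula, $\psi_j$ is a convex combination of the functions $\cos(l(t-t_j))$, $0\le l\le D$. The new kernels are therefore trigonometric polynomials of degree at most $D$ in $1-t$, with coefficients of norm at most $2\rho Q\Lambda^2\sqrt D$. The numbers $\kappa_1$ and $\kappa_2^2$ are explicit trigonometric sums, so these coefficients can be computed to polynomially many digits in polynomial time. Round them to a common, polynomially bounded denominator, so that each kernel changes by at most a further $1/8$.

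Call the results $\beta$ and $\gamma$. Let $H$ be the matrix that has these kernels and the constant column $-2\rho d$. It satisfies the stated size bounds. By (3) and (16),

$$
Hy_u(1)=2\rho\,r(v(u))+E_1+E_2, \tag{17}
$$

where $E_1:=\int_0^1(\beta-\beta^\circ)u\,\mathrm dt$ and $E_2:=\int_0^1(\gamma-\gamma^\circ)\,\mathrm dW$ satisfy

$$
|E_1|\le\frac14\Big(\int_0^1u^2\,\mathrm dt\Big)^{1/2},\qquad\mathbb E|E_2|^2\le\frac1{16}.
$$

*Proof of (i).* Let $v$ be given by Lemma 3(i). Set $u:=v_j/N$ on each control slot $T_j$, and $u:=0$ on the noise slots. Each $v_j$ is known at the start of its slot. Thus $u\in\mathcal U^+$, $0\le u\le1$ and $v(u)=v$. By (17),

$$
\big(\mathbb E|Hy_u(1)|^2\big)^{1/2}\le2\rho\,2^{-k/2}+\tfrac14+\tfrac14\le1 .
$$

*Proof of (ii).* Let $u\in\mathcal U^+$. By Lemma 3(ii) and Chebyshev's inequality, we have $|r(v(u))|>1$ and $|E_2|\le\rho/2$, outside an event of probability at most

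$$
\frac1{16\rho^2}+\frac1{4\rho^2}\le\frac1{\rho^2}.
$$

When these two inequalities hold, either $\int_0^1u^2\,\mathrm dt\ge\rho^2$, or (17) gives $|Hy_u(1)|\ge2\rho-\rho/4-\rho/2\ge\rho$. In both cases $X(u)\ge\rho^2$. $\square$

**Remark.** The degeneracy of the noise is not needed. Add $\eta\,\mathrm d\widetilde W$ to the state equation, where $\widetilde W$ is an independent $n$-dimensional Brownian motion observed by the controller, and $0<\eta^2\operatorname{tr}(H^\top H)\le1/16$. This adds to $E_2$ an independent centred term of second moment at most $1/16$. Lemma 3 allows the larger filtration. Hence (ii) is unchanged, and in (i) we get $V\le33/32$.

## 4 Consequences

Let $V_{[0,1]}$ and $V_{[-1,1]}$ be the minima of $J_0$ over the progressively measurable controls with values in the indicated interval.

**Corollary 5.** *There is an absolute constant $c>0$ with the following property. Consider instances with an oscillator plant, and any one of the quantities*

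$$
V,\qquad V_{[0,1]},\qquad V_{[-1,1]},\qquad J_0(u_\varepsilon)\ \text{ with }\varepsilon\in(0,1].
$$

*(a) It is PSPACE-hard to approximate this quantity within a factor $2^{n^c}$.*

*(b) For every fixed integer $a\ge1$, it is PSPACE-hard to approximate it within a factor $n^a$, even for unary data.*

*Moreover, for fixed $a$ and unary instances satisfying* **(H)**, *distinguishing $V\le1$ from $V\ge1+n^a$ is PSPACE-complete.*

*Proof.* Let $\rho>12$. We claim that each quantity can be made at most $3$ if $\Phi$ is true, and at least $\rho^2/4$ if $\Phi$ is false. For $V$ and $V_{[0,1]}$ this is Theorem 4. For $J_0(u_\varepsilon)$ it follows from Theorem 4 and (5).

For $V_{[-1,1]}$, add to the constant column of $H$ a rational vector within distance $1$ of $\int_0^1\beta\,\mathrm dt$. This can be done within the size bounds of Theorem 4. The new matrix $H'$ satisfies

$$
|H'y_u(1)-Hy_{u+1}(1)|\le1 .
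$$

If $\Phi$ is true, subtracting $1$ from the control of Theorem 4(i) gives a cost of at most $5/2$. If $\Phi$ is false and $|u|\le1$, then $0\le u+1\le2$. Theorem 4(ii) gives $|Hy_{u+1}(1)|^2\ge\rho^2-4$ with probability at least $3/4$. The cost is then at least $\frac38(\rho-2)^2\ge\rho^2/4$. This proves the claim.

Since $3\rho<\rho^2/4$, an approximation within a factor $\rho$ decides $\Phi$. Let $s:=|\Phi|$, which we may assume large. There is an absolute integer $C$ such that $n\le(s+\log_2\rho)^C$. For (a), take $\rho=2^s$ and $c=1/(2C)$, so that $2^{n^c}\le\rho$. For (b), take $\rho=s^{aC+1}$, so that $n^a\le\rho$ and the data have polynomial unary length. The last assertion follows from this second choice, Theorem 4 and Proposition 1. $\square$

Thus, unless P = PSPACE, no lower bound computable in polynomial time is within a polynomial factor of $V$ on all instances.

The next result concerns the running of a controller, and it allows unlimited time for its design. A *digital controller of size $M$* acts at the times $j/M$. At each of them it reads the real coordinates of $Z_0',\dots,Z_D'$, clipped and rounded to $M$ binary digits on each side of the point. A Boolean circuit with at most $M$ gates, which may depend on $j$, maps the readings made so far to a non-negative number of the same format. This number is the control until the next reading. The other state coordinates are determined by the past outputs, so they need not be measured.

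We recall that MA is the class of languages with polynomial length proofs that can be checked in randomized polynomial time. The equality PSPACE = MA would collapse the polynomial hierarchy [1].

**Corollary 6.** *Let $c$ be as in the proof of Corollary 5. Suppose that every instance with an oscillator plant has a digital controller $u$, of size bounded by a fixed polynomial in the length of the instance, such that $J_0(u)\le2^{n^c}V$. Then* PSPACE = MA.

*Proof.* Given $\Phi$, take the instance of Theorem 4 with $\rho=2^{|\Phi|}$. A proof of $\Phi$ consists of a digital controller of the assumed size. The verifier simulates one trajectory and computes $X(u)$ with error at most $1$. It accepts if the result is at most $\rho^2/2$.

The simulation needs the values of the $Z_l'$ at the times $j/M$, $1\le j\le M$. They form a Gaussian vector with an explicit covariance. Each of its coordinates has variance at least an inverse polynomial in $M$ and $D$. Sampling this vector with polynomially many additional digits therefore reproduces all the rounded readings, and gives $X(u)$ to the required accuracy, with probability at least $0.99$.

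If $\Phi$ is true, some such controller has $\mathbb EX(u)\le2\rho$. By Markov's inequality it is accepted with probability at least $2/3$ when $|\Phi|$ is large. If $\Phi$ is false, Theorem 4(ii) shows that every controller is accepted with probability at most $\rho^{-2}+0.01<1/3$. Hence PSPACE $\subset$ MA. The reverse inclusion is standard. $\square$

Finally, if several inputs are allowed, the same hardness appears in the stationary discrete time model studied in [19].

**Corollary 7.** *Consider systems $x_{t+1}=\mathsf Ax_t+\mathsf Bu_t+\mathsf w_t$ in $\mathbb R^n$ with rational data, where $\mathsf A$ is nilpotent and the $\mathsf w_t$ are i.i.d. Gaussian, possibly degenerate and not centred. The control $u_t\in\mathbb R^m_+$ may depend on the past noise, and $m$ is part of the input. For some absolute $c'>0$, it is PSPACE-hard to approximate the least long-run average of $\mathbb E(|u_t|^2+|\mathsf Hx_t|^2)$ within a factor $2^{n^{c'}}$.*

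*Proof.* Apply Lemma 3 with $k=2|\Phi|$. Let $B^i$ consist of the columns of $B$ of level $i$. Let $G^i$ be the $i$th column of $G$, and set $G^{I+1}:=0$. Take the state $(x^1,\dots,x^{I+1})$, with the convention $x^0_t:=-d$, and the dynamics

$$
x^{i+1}_{t+1}=x^i_t+B^iu^i_t-G^{i+1}\xi^{i+1}_t,\qquad i=0,\dots,I,
$$

where the $\xi_t^i$ are independent standard Gaussian variables. Set $\mathsf Hx:=2^{|\Phi|}x^{I+1}$.

For every $t\ge0$, the vector $x^{I+1}_{t+I+1}$ is the residual of a copy of the staged system. Its unknowns are $(u^i_{t+i})_i$, and $\mathcal G_i$ is generated by the noise before time $t+i$. If $\Phi$ is true, we use the solution of Lemma 3(i) in every copy, and the average cost is at most $mN^2+1$. If $\Phi$ is false, Lemma 3(ii) shows that it is at least $2^k-1$. Since $m$, $N$ and $n$ are polynomial in $|\Phi|$, the result follows. $\square$

## References

[1] S. Arora and B. Barak. *Computational Complexity: A Modern Approach.* Cambridge University Press, 2009.

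[2] J.F. Bonnans and F.J. Silva. Error estimates for the logarithmic barrier method in stochastic linear quadratic optimal control problems. *INRIA Report RR-7455*, 2010.

[3] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities.* Oxford University Press, 2013.

[4] A. Condon, J. Feigenbaum, C. Lund, and P. Shor. Random debaters and the hardness of approximating stochastic functions. *SIAM J. Comput.*, 26:369–400, 1997.

[5] C. Derman. *Finite State Markovian Decision Processes.* Academic Press, 1970.

[6] M. Dyer and L. Stougie. Computational complexity of stochastic programming problems. *Math. Program.*, 106:423–432, 2006.

[7] G.A. Hanasusanto, D. Kuhn, and W. Wiesemann. A comment on "Computational complexity of stochastic programming problems". *Math. Program.*, 159:557–569, 2016.

[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.

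[9] Y. Hu and X.Y. Zhou. Constrained stochastic LQ control with random coefficients, and application to portfolio selection. *SIAM J. Control Optim.*, 44:444–466, 2005.

[10] Z. Huang, G. Shao, L. Wang, and Q. Zhang. A two-sided monotone iteration for extended stochastic Riccati equations: convergence and stability. arXiv:2608.07977, 2026.

[11] M. Hutzenthaler, A. Jentzen, and T. Kruse. Overcoming the curse of dimensionality in the numerical approximation of parabolic partial differential equations with gradient-dependent nonlinearities. arXiv:1912.02571, 2019.

[12] M. Hutzenthaler and T.A. Nguyen. Full history recursive multilevel Picard approximations suffer from the curse of dimensionality for the Hamilton-Jacobi-Bellman equation of a stochastic control problem. arXiv:2506.23969, 2025.

[13] C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *J. ACM*, 39:859–868, 1992.

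[14] C.H. Papadimitriou. Games against nature. *J. Comput. System Sci.*, 31:288–301, 1985.

[15] L.J. Stockmeyer and A.R. Meyer. Word problems requiring exponential time. *Proc. 5th ACM Symposium on Theory of Computing*, 1–9, 1973. (Original source of the PSPACE-completeness result quoted from [1].)

[16] A. Shamir. IP = PSPACE. *J. ACM*, 39:869–877, 1992.

[17] A. Shapiro and A. Nemirovski. On complexity of stochastic programming problems. In *Continuous Optimization*, 111–146. Springer, 2005.

[18] A. Shen. IP = PSPACE: simplified proof. *J. ACM*, 39:878–880, 1992.

[19] Y. Wang and S. Boyd. Performance bounds for linear stochastic control. *Systems Control Lett.*, 58:178–182, 2009.

[20] M. Weiser. Interior point methods in function space. *SIAM J. Control Optim.*, 44:1766–1786, 2005.

[21] W.M. Wonham. On a matrix Riccati equation of stochastic control. *SIAM J. Control*, 6:681–697, 1968.

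[22] J. Zhang and P. Jaillet. Efficient online mirror descent stochastic approximation for multi-stage stochastic programming. arXiv:2506.15392, 2025.
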